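# Universality of the split closure and of intersection cuts from feasible bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen, Cornuéjols and Li proved that the split closure of a mixed integer linear program is given by the intersection cuts from all its bases, feasible or not. We show that this description cannot be made compact, even with very few integer variables. Let $R\subseteq[0,1]^d$ be any polytope whose inequalities are generated by a Boolean circuit. We construct a program with three binary variables whose split closure projects onto a pyramid over $R$. With one binary variable, we obtain $R$ as an affine section of the closure defined by the feasible bases. In both programs, the numbers of constraints and continuous variables are linear in the size of the circuit. Consequently, both closures can require extended formulations of size $2^{\Omega(m/\log m)}$, where $m$ is the number of constraints. With three binary variables, it is also NP-hard to tell whether the split closure closes the whole integrality gap or at most a fixed, arbitrarily small fraction of it. With two binary variables, the split closure of a polytope has an extended formulation of linear size.

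## 1. Introduction

In 1971, Balas [2] derived the intersection cut for a Mixed Integer Linear Program (MILP) from a basis and a disjunction violated by the basic solution. He later showed [3] that an extended formulation of linear size captures all the cuts from one two-term disjunction. In 1990, Cook, Kannan and Schrijver [8] applied all split disjunctions at once, and proved that the resulting split closure is a polyhedron when the data are rational.

Andersen, Cornuéjols and Li [1], extending work of Balas and Perregaard [4], connected these notions. They proved that the intersection cuts from all bases and all split disjunctions define the split closure, and they showed by an example that feasible bases do not suffice. Their description is very long, and there are two natural ways to try to shorten it.

The first is to use an extended formulation. This fails when the number of integer variables grows: separation is NP-hard [7], and the matching polytope is a split closure with exponential extension complexity [16]. With few integer variables, recent results of Bhardwaj and Narayanan [5] are encouraging. They give tetrahedra whose split closures have exponentially many facets, but these closures have small extended formulations. They separate in polynomial time when the total dimension is fixed. For two integer variables and $m$ constraints of rank $r$, they use [1] to build an extended formulation of size $\binom mr$ times a polynomial in the input length. Only the number of bases keeps this bound from being polynomial.

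The second way is to accept a weaker closure and keep only the feasible bases, which are the ones the primal simplex method visits. Closures of this kind are compared in [9].

We show that both ways fail. With three binary variables in the first case, and one in the second, the closure can reproduce any polytope whose inequalities are efficiently generated. The MILPs themselves can be solved with at most eight linear programs.

### 1.1. Notation

Let $P=\{p\in\mathbb R^n: a_{i.}^Tp\le b_i,\ i=1,\dots,m\}$ be a nonempty rational polytope, and let $N_I$ index the integer variables. An integer variable is *binary* if the bounds 0 and 1 are among the constraints.

A *split* is a function $\ell(p)=\pi^Tp-\pi_0$ with integer coefficients and $\pi_j=0$ for $j\notin N_I$. Define
$$P^\ell:=Conv\{p\in P:\ell(p)\le0\text{ or }\ell(p)\ge1\},\qquad SC(P):=\bigcap_\ell P^\ell .$$
The splits $\ell$ and $1-\ell$ give the same hull. If $\theta:=\ell(p)\in\,]0,1[$, then by convexity
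$$p\in P^\ell\iff p=(1-\theta)u+\theta v\ \text{ for some }u,v\in P\text{ with }\ell(u)=0,\ \ell(v)=1.\tag1$$

A *basis* $B$ is a set of $n$ linearly independent constraints. They define a cone $P(B)$ with apex $\bar p(B)$ and extreme rays $r^i$, $i\in B$, where $a_{i.}^Tr^i=-1$ and $a_{k.}^Tr^i=0$ for $k\in B\setminus\{i\}$. The basis is *feasible* if $\bar p(B)\in P$.

We use two results of [1]. Let $\theta_0:=\ell(\bar p(B))$. By [1, Lemma 1], $P(B)^\ell=P(B)$ if $\theta_0\notin\,]0,1[$. Otherwise $P(B)^\ell$ is obtained from $P(B)$ by adding the *intersection cut*
$$\sum_{i\in B}\max\Big\{\frac{\pi^Tr^i}{1-\theta_0},\,-\frac{\pi^Tr^i}{\theta_0}\Big\}\,(b_i-a_{i.}^Tp)\ge1.\tag2$$
By [1, Corollary 1], $SC(P)=\bigcap_B SC(P(B))$, where $B$ ranges over all bases. We define the *feasible-basis closure* as
$$FB(P):=P\cap\bigcap_{B\text{ feasible}}SC(P(B)).$$

The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system that projects onto $Q$. It does not increase under affine images, preimages or sections. Balas' formulation [3] gives $\mathrm{xc}(P^\ell)=O(m)$.

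### 1.2. Main contributions

The first contribution is a universality theorem for split closures with three binary variables (Theorem 1). The number three is best possible (Lemma 2). The second is a universality theorem for feasible-basis closures with one binary variable (Theorem 2). They imply unconditional lower bounds on extended formulations (Theorem 3), which show that the factor $\binom mr$ in [5] cannot be replaced by a polynomial. They also imply that the fraction of the gap closed by split cuts is NP-hard to approximate (Theorem 4).

Several ingredients come from earlier work. A one-parameter family of splits whose cuts are tangent to a conic is the mechanism behind the tetrahedra of [5]. The deformed cube of Sect. 4.1 is a Klee–Minty cube with a parabolic shadow; see [11], and [6, 13] for the construction by reflections. Matsui [15] used a parabola to force 0–1 values in multiplicative programming. The linear encoding of circuits is standard [17].

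Sect. 2 states the results, and Sect. 3 relates circuits to linear systems. Theorems 1 and 2 are proved in Sect. 4 and Sect. 5, which do not depend on each other. Sect. 6 derives the lower bounds.

## 2. Outline

### 2.1. Polyhedra described by circuits

Let $\Gamma$ be a circuit of AND and NOT gates with $q\ge1$ inputs. On input $z\in\{0,1\}^q$ it outputs $(\alpha(z),\beta(z))\in\mathbb Z^d\times\mathbb Z$, where $d\ge 1$. Each integer is output as the difference of two binary numbers. We say that $\Gamma$ *describes* the polyhedron
$$R=\{c\in\mathbb R^d:\alpha(z)^Tc\le\beta(z)\text{ for all }z\in\{0,1\}^q\}.$$
The size $|\Gamma|$ is $d$ plus the number of inputs, gates and output digits. Thus a small circuit may generate exponentially many inequalities. Split closures are an example, because of formula (2).

**Lemma 1.** *Given a rational polytope $Q$ with any set of integer variables, one can construct in polynomial time a circuit that describes $SC(Q)$.*

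### 2.2. Split closures with three binary variables

Our main result is a converse of Lemma 1 that uses only three integer variables.

**Theorem 1.** *Let $\Gamma$ describe a possibly empty polytope $R\subseteq[0,1]^d$, and let $1/\gamma\ge3$ be an integer. In time polynomial in $|\Gamma|$ and $\log(1/\gamma)$, one can construct a polytope $P$ with $O(|\Gamma|)$ variables and constraints such that the following holds. Its only integer variables are three binary variables $x_1,x_2,y$, its continuous variables include a vector $c\in\mathbb R^d$, and the image of $SC(P)$ under $p\mapsto(x_1+x_2,\,c)$ is*
$$\{0\}\cup\{(\lambda,\lambda\bar c):0\le\lambda\le1-\gamma,\ \bar c\in R\}.\tag3$$

In particular, the face $x_1+x_2=1-\gamma$ of $SC(P)$ maps linearly onto $R$. With one binary variable fewer, the split closure is simple.

**Lemma 2.** *If the integer variables of a polytope $P$ are two binary variables, then six splits define $SC(P)$. Hence $\mathrm{xc}(SC(P))=O(m)$.*

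### 2.3. Feasible bases

Suppose the only integer variable is one binary variable. The intersection cuts from all bases then give the mixed integer hull, which has extension complexity $O(m)$. The next theorem shows that the infeasible bases are responsible for this simplicity.

**Theorem 2.** *Let $\Gamma$ describe a possibly empty polytope $R\subseteq[0,1]^d$. One can construct in polynomial time a polytope $P$ with $O(|\Gamma|)$ variables and constraints, whose only integer variable is binary, and an affine map $\iota$, such that*
$$R=\{c\in\mathbb R^d:\iota(c)\in FB(P)\}.$$

If $R\neq\emptyset$, then $\iota$ is injective because $R$ is bounded. So $R$ is affinely equivalent to a section of $FB(P)$.

Rescale the output of Lemma 1 so that a box containing $Q$ becomes $[0,1]^d$. The two theorems then give the following.

**Corollary 1.** *Let $Q$ be a rational polytope with any number of integer variables. One can construct in polynomial time a polytope $P$ with three binary variables and a polytope $P'$ with one binary variable, all other variables being continuous, such that $SC(Q)$ is an affine image of a face of $SC(P)$ and an affine preimage of $FB(P')$.*

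### 2.4. Lower bounds

In the next two theorems, all variables other than those mentioned are continuous, and their number is not bounded.

**Theorem 3.** *In each of the following cases, there is an infinite family of polytopes $P$ with $m$ constraints and coefficients of $O(m)$ bits for which the closure has extension complexity $2^{\Omega(m/\log m)}$:*

*(i) $SC(P)$, with three binary variables;*

*(ii) $SC(P)$, with two integer variables;*

*(iii) $FB(P)$, with one binary variable.*

In (ii) and (iii), the exponent is optimal up to the factor $\log m$. For (ii) this follows from the bound of [5, Theorem 1.3] quoted in Sect. 1. For (iii), each of at most $2^m$ bases contributes at most one cut.

Since $\mathrm{xc}(P^\ell)=O(m)$, case (i) also shows that three binary variables can require $2^{\Omega(m/\log m)}$ splits, where two require at most six.

**Theorem 4.** *(i) Fix an integer $1/\gamma\ge3$. Consider maximization problems over polytopes with three binary variables, in which the MILP has value $0$ and the linear relaxation has value in $[1-\gamma,1]$. It is NP-hard to distinguish the instances where $SC(P)$ is the mixed integer hull from those where the maximum over $SC(P)$ is at least $1-\gamma$.*

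*(ii) Deciding whether a given rational point belongs to $FB(P)$ is coNP-complete for polytopes with one binary variable.*

In the first alternative of (i), split cuts close the whole gap. In the second, they close at most a fraction $\gamma$ of it.

## 3. Circuits and linear systems

*Proof of Lemma 1.* We may assume $Q\ne\emptyset$. We first recall why splits of polynomial encoding length suffice (see [10] for bounds of this type).

Fix a basis $B$ and a split with normal $\pi$ that yields a cut (2). Consider the real vectors supported on $N_I$ whose products with the rays $r^i$ have the same weak signs as those of $\pi$. They form a pointed cone, generated by integer vectors of polynomial encoding length. Write $\pi=\sum_j\lambda_jv^j$ with $\lambda_j\ge0$, using at most $n$ generators. Let $\Delta$ be the least common denominator of $\bar p(B)$, and put
$$\pi':=\pi-\sum_j\Delta\lfloor\lambda_j/\Delta\rfloor v^j.$$
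Then $\pi'$ is integral and has polynomial encoding length. The numbers $\pi'^T\bar p(B)$ and $\pi^T\bar p(B)$ have the same fractional part, and both $\pi'$ and $\pi-\pi'$ lie in the cone. So no coefficient in (2) increases when $\pi'$ replaces $\pi$.

Now consider an algorithm whose input encodes either a constraint of $Q$ or a pair $(B,\pi')$ of the above length. It outputs that constraint, or the cut (2) with $\pi_0=\lfloor\pi'^T\bar p(B)\rfloor$, after clearing denominators. If the input defines no inequality, it outputs $0\le0$. The algorithm runs in polynomial time, so it can be turned into a circuit in polynomial time. By the results of [1] in Sect. 1.1, this circuit describes $SC(Q)$. □

We now go from circuits to linear systems. Let $\omega(z)\in\{0,1\}^N$ list the constant 1, the inputs $z$, and the values of the gates of $\Gamma$, in this order. Let $C\omega\le0$ be the following homogeneous system:

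- $0\le\omega_i\le\omega_1$ for all $i$;
- $\omega_k=\omega_1-\omega_i$, if $k$ is a NOT gate applied to $i$;
- $\omega_k\le\omega_i$, $\ \omega_k\le\omega_j$ and $\omega_k\ge\omega_i+\omega_j-\omega_1$, if $k$ is an AND gate applied to $i$ and $j$.

The integer matrix $C$ has $O(N)$ rows, each of 1-norm at most 4.

**Lemma 3.** *The only real solution of $C\omega\le0$ with $\omega_1=1$ and input coordinates $z\in\{0,1\}^q$ is $\omega(z)$. The nonzero 0–1 solutions are exactly the vectors $\omega(z)$.*

*Proof.* The first claim follows by induction over the gates. The second follows from the first, since $\omega_1=0$ forces $\omega=0$. □

**Lemma 4.** *One can construct in polynomial time an integer system $W(z,f,c)\le h$ with $O(|\Gamma|)$ rows and variables, including the bounds 0 and 1 on every variable, with the following property. For $z\in\{0,1\}^q$ and $c\in[0,1]^d$, the system has a solution $f$ if and only if $\alpha(z)^Tc\le\beta(z)$.*

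*Proof.* Start from $C\omega\le0$ with $\omega_1=1$, and put the gate variables in $f$. For each output digit $\omega_i$ of a coefficient $\alpha_j$, add to $f$ a variable $f'$ with
$$0\le f'\le\omega_i,\qquad \omega_i+c_j-1\le f'\le c_j.$$
When $z$ is binary, Lemma 3 gives $\omega=\omega(z)$, and then $f'=\omega_ic_j$. So $\alpha(z)^Tc\le\beta(z)$ is a linear inequality in these variables. Add it as a last row. □

## 4. Split closures with three binary variables

Let $K:=2^q$. The polytope $P$ is designed so that the splits
$$\ell_k:=x_1+x_2-ky,\qquad k=0,\dots,K-1,$$
test the $K$ inequalities of $R$, one each. We construct $P$ in Sect. 4.1 and Sect. 4.2, and prove one inclusion of Theorem 1 in Sect. 4.3. The other inclusion is proved in Sect. 4.4 and Sect. 4.5.

### 4.1. A deformed cube

For $s\in\mathbb R$ and $t\in\mathbb R^q$, with $t_0:=0$, define the linear forms
$$\mu_i:=t_i-t_{i-1},\qquad\nu_i:=(2^i-1)s-t_i-t_{i-1},\qquad w:=\sum_{i=1}^q(2^i-1)\mu_i.$$

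For $k\in\{0,\dots,K-1\}$, define vectors $t^k$ and $z^k$ backwards from $t^k_q:=k$.

- If $t^k_i<2^{i-1}$, put $z^k_i:=0$ and $t^k_{i-1}:=t^k_i$.
- Otherwise, put $z^k_i:=1$ and $t^k_{i-1}:=2^i-1-t^k_i$.

Then $t^k_i$ is an integer with $0\le t^k_i<2^i$. In particular $t^k_0=0$. Put $\lambda^k_i:=2^i-1-2t^k_{i-1}$, so that $\lambda_i^k\ge1$ and $\sum_i\lambda^k_i\le2K$.

**Lemma 5.** *(i) The map $k\mapsto z^k$ is a bijection onto $\{0,1\}^q$.*

*(ii) For all $s$ and $t$,*
$$\Phi_k:=w-2kt_q+k^2s=\sum_{i:\,z^k_i=0}\lambda^k_i\mu_i+\sum_{i:\,z^k_i=1}\lambda^k_i\nu_i.\tag4$$

*(iii) At $s=1$, $t=t^k$, we have $\mu_i\ge z^k_i$, $\ \nu_i\ge1-z^k_i$ and $w=k^2$.*

*Proof.* (i) Starting from $t^k_0=0$, the vector $z^k$ determines $t^k$, and hence $k$.

(ii) Let $F_i:=\sum_{j\le i}(2^j-1)\mu_j-2t^k_it_i+(t^k_i)^2s$, so that $F_0=0$ and $F_q=\Phi_k$. Write $L:=2^i-1$ and $\tau:=t^k_{i-1}$. If $z^k_i=0$, then $t^k_i=\tau$ and $F_i-F_{i-1}=(L-2\tau)\mu_i$. If $z^k_i=1$, then $t^k_i=L-\tau$ and
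$$F_i-F_{i-1}=L(t_i-t_{i-1})-2(L-\tau)t_i+2\tau t_{i-1}+L(L-2\tau)s=(L-2\tau)\nu_i.$$
Summing over $i$ gives (4).

(iii) At this point, $(\mu_i,\nu_i)=(0,\lambda^k_i)$ if $z^k_i=0$, and $(\mu_i,\nu_i)=(\lambda^k_i,0)$ otherwise. This gives the inequalities. By (4) it also gives $\Phi_k=0$, that is, $w=k^2$. □

### 4.2. The polytope

Let $H$ be the largest 1-norm of a row of $[W\ h]$ in Lemma 4. Put
$$a:=\frac{1-\gamma}2,\qquad M:=\frac{2(K+H)}\gamma,\qquad\epsilon:=\frac1{8K^2M}.$$
We will use the estimates
$$\tfrac13\le a<\tfrac12,\qquad K\epsilon\le\tfrac\gamma4,\qquad 2KM\epsilon=\tfrac1{4K},\qquad4KM\epsilon^2\le\tfrac1{4K}.\tag5$$

The variables are $x_1,x_2,y,s,c,z,f,t$. Only $x_1,x_2,y$ are integer. We use the abbreviations
$$x:=x_1+x_2,\qquad\sigma:=1+s-2x-\epsilon^2w,\qquad\delta_j:=\min\{x_j,1-x_j\}.$$
Let $P$ be defined by
$$0\le x_1,x_2,y\le1,\qquad0\le c\le s\mathbf 1,\qquad\sigma\ge0,\tag6$$
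$$x_{3-j}\le a+6\delta_j,\qquad s\le2x_j+6\delta_j,\qquad y\le2\epsilon x_j+6\delta_j\qquad(j=1,2),\tag7$$
$$2y\ge\epsilon-\sigma/K,\tag8$$
$$\epsilon t_q-s+1\ge-M\sigma,\tag9$$
$$\mu_i\ge z_i-M\sigma,\qquad\nu_i\ge s-z_i-M\sigma\qquad(i=1,\dots,q),\tag{10}$$
$$W(z,f,c)\le sh+M\sigma\mathbf 1.\tag{11}$$
Each inequality in (7) stands for two linear inequalities. There are $O(|\Gamma|)$ variables and constraints.

On the face $\sigma=0$, constraints (10) and (11) couple the deformed cube to the circuit. They are relaxed quickly as $\sigma$ grows. The constraints (7) become restrictive once the splits $x_1$ and $x_2$ are applied.

**Lemma 6.** *$P$ is a polytope containing the origin. Its points satisfy $2x-s\le1$, and $\Phi_k\ge-4KM\sigma$ for $0\le k<K$.*

*Proof.* At the origin $\sigma=1$, and all constraints hold.

The bounds included in (11) give $z_i\ge-M\sigma$ and $s-z_i\ge-M\sigma$. So $\mu_i,\nu_i\ge-2M\sigma$ by (10), and (4) gives the bound on $\Phi_k$.

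Since $\Phi_0=w$, (5) gives $-\epsilon^2w\le\sigma/2$. Hence $0\le\sigma/2\le1+s-2x$, which proves $2x-s\le1$. Now $s$ is bounded by (6) and (7), so $\sigma$ is bounded. Then $z,f,c$ are bounded by (11), and $t_1,\dots,t_q$ are bounded in turn by (10). □

### 4.3. Points of the split closure

The key lemma says that a point of $P$ on the hyperplane $\ell_k=1$ with small $s$ must encode a computation of $\Gamma$ on input $z^k$. For $0\le k\le K$, let
$$\phi_k:=\frac1{1-k\epsilon}\in[1,2].$$

**Lemma 7.** *Let $0\le k<K$. If a point of $P$ satisfies $\ell_k=1$ and $s\le\phi_k$, then $s=\phi_k$ and $\alpha(z^k)^T(c/s)\le\beta(z^k)$.*

*Proof.* Put $D:=1-(1-k\epsilon)s\ge0$ and $E:=\epsilon t_q-s+1$. From $x=1+ky$ and (8),
$$\sigma\le s-1-k\epsilon-\epsilon^2w+k\sigma/K.$$
Expanding the right-hand side verifies the identity
$$s-1-k\epsilon-\epsilon^2w=-(1-k\epsilon)D-2k\epsilon E-\epsilon^2\Phi_k.$$
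Since $k\le K-1$, these two relations give
$$\sigma/K+(1-k\epsilon)D+2k\epsilon E+\epsilon^2\Phi_k\le0.\tag{12}$$

By (9), Lemma 6 and (5), each of the last two terms is at least $-\sigma/(4K)$. Therefore $\sigma/(2K)+(1-k\epsilon)D\le0$. So $\sigma=D=0$, and $s=\phi_k$.

With $\sigma=0$ we have $E\ge0$ and $\Phi_k\ge0$, so (12) gives $\Phi_k=0$. We also have $\mu_i\ge z_i\ge0$ and $\nu_i\ge s-z_i\ge0$. By (4), $z_i=0$ when $z^k_i=0$, and $z_i=s$ when $z^k_i=1$. Dividing (11) by $s$ gives $W(z^k,f/s,c/s)\le h$. The claim now follows from Lemma 4. □

**Lemma 8.** *Suppose $p\in P^{\ell_k}$ for all $0\le k<K$, and $p$ satisfies $0<x<1$, $s\le x$ and $y\le\epsilon x$. Then $c/x\in R$.*

*Proof.* Fix $k$ and let $\theta:=\ell_k(p)$. Then $(1-k\epsilon)x(p)\le\theta\le x(p)$, so $\theta\in\,]0,1[$. Write $p=(1-\theta)u+\theta v$ as in (1). Since $s(u)\ge0$,
$$\theta s(v)\le s(p)\le x(p)\le\theta\phi_k.$$
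Lemma 7 applies to $v$ and gives $s(v)=\phi_k$. So equality holds throughout. Thus $s(u)=0$, and $c(u)=0$ by (6).

It follows that $c(p)/x(p)=c(v)/s(v)$. By Lemma 7, this vector satisfies the inequality of $R$ indexed by $z^k$. By Lemma 5(i), every inequality of $R$ arises for some $k$. □

**Lemma 9.** *Every point of $SC(P)$ satisfies $x_1,x_2\le a$, $\ s\le x$ and $y\le\epsilon x$. Its image $(x,c)$ lies in the set (3).*

*Proof.* On both terms of the split $x_j$ we have $\delta_j=0$. By (7), the inequalities $x_{3-j}\le a$, $s\le2x_j$ and $y\le2\epsilon x_j$ are therefore valid for $SC(P)$. Averaging the last two over $j$ gives the first claim. In particular $x\le1-\gamma$. If $x=0$, then $s=0$ and $c=0$. If $x>0$, Lemma 8 applies. □

### 4.4. Main case: the splits $\ell_k$

Fix $\bar c\in[0,1]^d$. For $(x_1,x_2,y)\in[0,1]^3$ with $a\le x\le1+a$, let $e(x_1,x_2,y)$ be the point with these first three coordinates and with
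$$s=2(x-a),\qquad c=s\bar c,\qquad z=0,\quad f=0,\quad t=0.$$
The map $e$ is affine.

**Lemma 10.** *The points $e(x_1,x_2,y)$ have $s\le2$ and satisfy (6) and (8)–(11). Any point with $s\le2$ that satisfies (6) also satisfies (7) for each $j$ with $\delta_j\ge\frac13$.*

*Proof.* At $e(x_1,x_2,y)$ we have $0\le s\le2$ and $\sigma=\gamma$, so (6) holds and $M\sigma=2(K+H)$. Then (8) follows from $K\epsilon\le\gamma$, and (9) from $1-s\ge-1$. Constraint (10) holds because $\mu_i=0$ and $\nu_i\ge s$. Each entry of $W(0,0,s\bar c)-sh$ is at most $2H$, which gives (11). The last claim holds because $6\delta_j\ge2$. □

Define
$$\bar y:=2a\epsilon,\qquad g:=e(a,a,\bar y).$$
By Lemma 10, $g\in P$. At $g$ we have $x=s=1-\gamma$ and $c=(1-\gamma)\bar c$. We will show that $g\in SC(P)$ whenever $\bar c\in R$.

**Lemma 11.** *If $\bar c\in R$, then $g\in P^{\ell_k}$ for every $k\in\mathbb Z$, where $\ell_k=x-ky$.*

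*Proof.* For $0\le k<K$, Lemma 4 gives $f^k$ with $W(z^k,f^k,\bar c)\le h$. Put $(z^K,f^K,t^K):=(z^0,f^0,t^0)$, and note that $t^0=0$. Put $y_0:=\epsilon$, $\ y_K:=0$, and $y_k:=\epsilon/2$ for $0<k<K$.

For $0\le k\le K$, let $v^k$ be the point with
$$x_1=x_2=\frac{1+ky_k}2,\qquad y=y_k,\qquad(s,c,z,f,t)=\phi_k\,(1,\bar c,z^k,f^k,t^k).$$
Then $\ell_k(v^k)=1$. We check that $v^k\in P$.

If $k<K$, then $2x=2+k\epsilon$ and $w=\phi_kk^2$, so
$$\sigma=\phi_k(1-k^2\epsilon^2)-1-k\epsilon=0.$$
Constraint (8) holds since $y_k\ge\epsilon/2$, and (9) holds since $\epsilon k\phi_k=\phi_k-1$.

If $k=K$, then $x=1$ and $t=0$. So $\sigma=s-1\ge K\epsilon$, which gives (8) and (9).

In both cases (6) is clear. Constraints (10) and (11) hold without the terms in $\sigma$, by Lemma 5(iii) and the choice of $f^k$. Finally $\delta_j\ge\frac13$ and $s\le2$, so (7) holds by Lemma 10.

Now let $\theta:=\ell_k(g)=2a/\phi_k$, so that $1-\theta\ge\gamma$. Define
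$$u^k:=\frac{g-\theta v^k}{1-\theta}.$$
Then $\ell_k(u^k)=0$. With $\rho:=2a/(1-\theta)\le1/\gamma$, the coordinates of $u^k$ are
$$s=0,\quad c=0,\quad(z,f,t)=-\rho\,(z^k,f^k,t^k),\quad y=\frac{2a\epsilon-\theta y_k}{1-\theta},\quad x_1=x_2=\frac{ky}2.$$
Here $0\le y\le\epsilon/\gamma$, and $y=0$ if $k=0$. By (5), $x\le\frac14$. Since $w\le0$, we get $\sigma\ge\frac12$ and $M\sigma\ge\rho(K+H)$. So (6) and (8) hold. The other constraints hold for the following reasons.

- (7): we have $x_j\le a$, $s=0$ and $y\le2x_j=2\delta_j$.
- (9): we have $\epsilon t_q\ge-K\epsilon/\gamma\ge-1$.
- (10): we have $\mu_i-z_i\ge-\rho K$ and $\nu_i+z_i\ge-\rho$.
- (11): each entry of $W(z,f,0)$ is at most $\rho H$.

Thus $u^k\in P$, and $g\in P^{\ell_k}$ for $0\le k\le K$.

For $k<0$, use the pair $u^0,v^0$. Since $y(u^0)=0$, we have $\ell_k(u^0)=0$ and $\ell_k(v^0)\ge1$. For $k>K$, use the pair $u^K,v^K$. Since $y(v^K)=0$, we have $\ell_k(v^K)=1$ and $\ell_k(u^K)\le0$. □

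### 4.5. Reduction to the main case

**Lemma 12.** *If $\bar c\in R$, then $g\in SC(P)$.*

*Proof.* Let $\ell=\ell'(x_1,x_2)+\kappa y$ be a split with $0<\ell(g)<1$. We look for $u,v\in P$ with $\ell(u)\le0$, $\ell(v)\ge1$ and $g\in[u,v]$. In Cases 1–3 these points lie in the image of $e$. By Lemma 10, we then only need to check (7), and only for indices with $\delta_j<\frac13$.

*Case 1: $\ell'(a,a)\notin\,]0,1[$.* Replacing $\ell$ by $1-\ell$ if necessary, assume $\ell'(a,a)\le0$. Then $\kappa\ge1$. Take $u:=e(a,a,0)$ and $v:=e(a,a,1)$. We have
$$\ell(v)=\ell(g)+\kappa(1-\bar y)>1-\gamma/2.$$
Both $a$ and 1 are integer multiples of $\gamma/2$, and hence so is $\ell(v)$. Therefore $\ell(v)\ge1$.

In the remaining cases $0<\ell'(a,a)<1$. Replacing $\ell$ by $1-\ell$ if necessary, assume $\ell'(0,0)\le0$. The point $(a,a)$ lies between $(0,0)$ and $(1,1)$, so $\ell'(1,1)\ge1$. It also lies in the triangle with vertices $(0,0),(1,0),(0,1)$. By the symmetry in $x_1$ and $x_2$, we may therefore assume $\ell'(1,0)\ge1$.

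*Case 2: $\ell'(0,1)\le0$.* Then $\ell'(0,a)\le0$ and $\ell'(1,a)\ge1$. For a point $e(x_1,a,y)$, constraint (7) reduces to $y\le2\epsilon x_1+6\delta_1$.

If $\kappa\ge0$, take $u:=e(0,a,0)$ and $v:=e(1,a,2\epsilon)$, with weights $1-a$ and $a$.

If $\kappa\le-1$, put
$$\xi:=a\bar y,\qquad y':=\bar y\,\frac{1-\xi}{1-a},\qquad u:=e(\xi,a,y'),\qquad v:=e(1,a,0).$$
Then $g\in[u,v]$, with weight $(1-a)/(1-\xi)$ on $u$. We have $\bar y\le y'\le2\bar y\le6\xi$, so $u\in P$. Moreover,
$$\ell(u)=(1-\bar y)\,\ell'(0,a)+\bar y\,\ell'(a,a)+\kappa y'\le\bar y-y'\le0.$$

*Case 3: $\ell'(0,1)\ge1$ and $\ell'(0,0)\le-1$.* Then $\ell'(\frac a2,\frac a2)<0$ and $\ell'(\frac12,\frac12)\ge1$. The point $(a,a)$ is the convex combination of $(\frac a2,\frac a2)$ and $(\frac12,\frac12)$ with weights $\gamma/(1-a)$ and $a/(1-a)$. Both weights are at least $\gamma$.

Take $u:=e(\frac a2,\frac a2,y')$ and $v:=e(\frac12,\frac12,y'')$. Set $y'=0$ if $\kappa\ge0$, and $y''=0$ otherwise. Choose the other coordinate so that the combination is $g$; it lies in $[0,\epsilon/\gamma]\subseteq[0,1]$. Then $\ell(u)\le0$ and $\ell(v)\ge1$. Constraint (7) holds at $u$, because there $s=0$ and $6\delta_j\ge1$.

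*Case 4: $\ell'(0,1)\ge1$ and $\ell'(0,0)=0$.* Then $\ell'=\pi_1x_1+\pi_2x_2$ with $\pi_1,\pi_2\ge1$ and $a(\pi_1+\pi_2)<1$. Since $a\ge\frac13$, we get $\pi_1=\pi_2=1$. So $\ell=\ell_{-\kappa}$, and Lemma 11 applies. □

*Proof of Theorem 1.* By Lemma 9, the image of $SC(P)$ is contained in (3). The origin is a mixed integer point of $P$, so it lies in $SC(P)$. By Lemma 12, the image contains $(1-\gamma)(1,\bar c)$ for every $\bar c\in R$. Convexity gives the rest of (3). □

### 4.6. Two binary variables

*Proof of Lemma 2.* A split $\ell$ partitions the vertices of the unit square into a set $T_0$, where $\ell\le0$, and a set $T_1$, where $\ell\ge1$. If one of them is empty, then $P^\ell=P$. Otherwise the partition separates one vertex from the other three, or one edge from the opposite edge. Up to replacing a split $\ell^*$ by $1-\ell^*$, these six partitions are induced by
$$x_1,\qquad x_2,\qquad x_1+x_2,\qquad x_1+x_2-1,\qquad x_1-x_2,\qquad x_2-x_1.$$
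The two terms of each such split $\ell^*$ meet the square exactly in $Conv(T_0)$ and $Conv(T_1)$. On these sets $\ell\le0$ and $\ell\ge1$, respectively. Hence $P^{\ell^*}\subseteq P^\ell$. □

## 5. Intersection cuts from feasible bases

In this section we prove Theorem 2. The idea is to truncate a cube so that its surviving vertices are the computations of $\Gamma$. Near the center of the cube, only the cuts from these vertices will matter.

The numbers $\alpha_j(z)$ and $\beta(z)$ are linear functions of $\omega(z)$, and $\omega_1(z)=1$. So we can write down an affine map $\psi:\mathbb R^d\to\mathbb R^N$ such that
$$\psi(c)^T\omega(z)=1+\alpha(z)^Tc-\beta(z)\qquad\text{for all }z\text{ and }c.\tag{13}$$
Let $\Lambda\ge1$ be an integer of polynomial encoding length with $\|\psi(c)\|_1\le\Lambda$ on $[0,1]^d$. Put
$$\rho:=\frac1{8(N+3)},\qquad\eta:=\frac{2\rho}\Lambda.$$

The variables are a binary variable $x$ and continuous variables $u_1,\dots,u_N$. Define the affine function $u_0$ by
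$$u_0+u_1+\dots+u_N=\eta+(N+1-2\eta)x.$$
We use $u=(u_0,\dots,u_N)$ as coordinates. Let $P$ be defined by
$$0\le u_i\le1\qquad(i=0,\dots,N),\tag{14}$$
$$C\,(u_1-u_0,\dots,u_N-u_0)\le\tfrac12\mathbf 1,\tag{15}$$
$$0\le x\le1.\tag{16}$$
Finally, let $\iota(c):=\frac12\mathbf 1+\zeta$, where
$$(\zeta_1,\dots,\zeta_N):=\tfrac\eta2\,\psi(c),\qquad\zeta_0:=-(\zeta_1+\dots+\zeta_N).$$

The point $\iota(c)$ has $x=\frac12$. If $c\in[0,1]^d$, then $\|\zeta\|_\infty\le\rho$. In that case $\iota(c)\in P$, because the rows of $C$ have 1-norm at most 4.

With one integer variable, the open strip removed by any split lies in a strip $j<x<j+1$ with $j\in\mathbb Z$. Hence $FB(P)$ is obtained from $P$ by adding the cuts (2) for the split $\ell=x$ and the feasible bases whose apex has $0<x<1$. Such bases contain no constraint of (16). We call a basis *cubical* if it consists of constraints of (14) only.

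**Lemma 13.** *The apexes of the feasible cubical bases are exactly the points $(0,\omega(z))$, and they satisfy $0<x<1$. The point $\iota(c)$ satisfies the intersection cut from $(0,\omega(z))$ if and only if $\alpha(z)^Tc\le\beta(z)$.*

*Proof.* The apex of a cubical basis is a 0–1 vector $u$. For such a vector, (15) is equivalent to $C\omega\le0$, where $\omega_i:=u_i-u_0$. This system includes $\omega\ge0$, so $u_0=1$ forces $u=\mathbf 1$. Constraint (16) excludes $u=0$ and $u=\mathbf 1$, and all other 0–1 vectors have $0<x<1$. The first claim now follows from Lemma 3.

Let $J$ be the support of $\omega(z)$, and let $k:=|J|$. The cut (2) is
$$\frac{\sum_{i\notin J}u_i}{N+1-k-\eta}+\frac{\sum_{i\in J}(1-u_i)}{k-\eta}\ge1.$$
Put $S:=\sum_{i\in J}\zeta_i$. At $\iota(c)$, the two numerators are $(N+1-k)/2-S$ and $k/2-S$. So the left-hand side equals
$$1+\Big(\frac\eta2-S\Big)\Big(\frac1{N+1-k-\eta}+\frac1{k-\eta}\Big).$$
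The cut therefore holds if and only if $S\le\eta/2$. Since $S=\frac\eta2\psi(c)^T\omega(z)$, the second claim follows from (13). □

**Lemma 14.** *Let $B$ be a basis that is not cubical and contains no constraint of (16). Then $\iota(c)\in P(B)^\ell$ for the split $\ell=x$ and every $c\in[0,1]^d$.*

*Proof.* The basis has $N+1$ constraints, and at most $N$ of them come from (14). So for some index $i$, neither bound on $u_i$ is in $B$. Let $e_i$ be the corresponding unit vector, and put
$$v:=(\tfrac12-\rho)\mathbf 1+(N+1)\rho\,e_i.$$

The two points $\iota(c)\pm v$ satisfy (14) for all indices other than $i$. They also satisfy $|u_j-u_0|\le(N+3)\rho=\frac18$ for all $j$, and hence (15). So both lie in $P(B)$.

Their coordinate sums are $N+1$ and $0$. Thus one has $x>1$ and the other has $x<0$. Their midpoint is $\iota(c)$. □

*Proof of Theorem 2.* If $\iota(c)\in FB(P)$, then $c\in R$ by Lemma 13. Conversely, let $c\in R\subseteq[0,1]^d$. Then $\iota(c)\in P$, and by Lemmas 13 and 14 it satisfies the cuts from all feasible bases. □

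## 6. Lower bounds

Let $STAB(G)$ be the stable set polytope of a graph $G=(V,E)$. Göös, Jain and Watson [12] proved that there is an infinite family of graphs of bounded degree with $\mathrm{xc}(STAB(G))\ge2^{\Omega(|V|/\log|V|)}$.

*Proof of Theorem 3.* For a graph in this family, let
$$R:=\Big\{c\in\mathbb R^V_+:\sum_{v\in S}c_v\le1\text{ for every stable set }S\Big\}\subseteq[0,1]^V.$$
We describe $R$ by a circuit with inputs $z_0$ and $z_v$, $v\in V$. If $z_0=0$, it outputs $-\sum_vz_vc_v\le0$. If $z_0=1$, it outputs $\sum_{v\in S}c_v\le1$, where $S$ consists of the vertices $v$ such that $z_v=1$ and $z_u=0$ for every neighbor $u$ of $v$. This circuit has size $O(|V|)$.

By antiblocking duality, $STAB(G)=\{\xi\ge0:\max_{c\in R}c^T\xi\le1\}$. Dualizing this linear program over an extended formulation of $R$, as in [14], gives
$$\mathrm{xc}(STAB(G))\le\mathrm{xc}(R)+|V|+1.$$
So $\mathrm{xc}(R)\ge2^{\Omega(|V|/\log|V|)}$.

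Apply Theorem 1 with $\gamma=\frac13$, and Theorem 2. The resulting polytopes have $m=\Theta(|V|)$ constraints and coefficients of $O(|V|)$ bits. In each case $R$ is obtained from the closure by affine sections, images or preimages. This proves (i) and (iii).

For (ii), take the polytope of (i), use $x=x_1+x_2$ as a variable in place of $x_1$, and declare only $x$ and $y$ integer. The new split closure contains the old one, and every $\ell_k$ is still a split. By Lemmas 8 and 12, its section by $x=s=2a$, $y=2a\epsilon$ projects onto $2aR$. □

*Proof of Theorem 4.* Given a Boolean formula, construct a circuit with $d=1$ that generates $-c\le0$, $c\le1$, and one further inequality for each truth assignment. This inequality is $0\le-1$ if the assignment satisfies the formula, and $0\le0$ otherwise. Then $R=\emptyset$ if the formula is satisfiable, and $R=[0,1]$ if it is not.

(i) Maximize $2x-s$ over the polytope of Theorem 1. By Lemma 9, every mixed integer point has $x=s=0$. The origin is such a point, so the MILP has value 0. The linear relaxation has value at most 1 by Lemma 6, and at least $1-\gamma$ because $g\in P$.

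If $R=\emptyset$, Lemma 9 shows that every point of $SC(P)$ has $x_1=x_2=y=0$. So $SC(P)$ is the mixed integer hull. If $R=[0,1]$, then $g\in SC(P)$ by Lemma 12, and the objective value of $g$ is $1-\gamma$.

(ii) For the polytope of Theorem 2, $\iota(0)\in FB(P)$ if and only if the formula is unsatisfiable. The problem is in coNP, because non-membership is certified by a violated constraint, or by a feasible basis whose cut (2) for the split $\ell=x$ is violated. □
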